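\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\oA}{\overline{A}}
\newcommand{\oE}{\overline{E}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oM}{\overline{M}}
\newcommand{\oR}{\overline{R}}

\begin{document}

\title{\LARGE \bf A Short Proof of the Guaranteed Cost Theorem for Dynamic Coherent Control of Uncertain Linear Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Xiang, Petersen and Dong. The theorem treats a linear quantum plant with a norm bounded quadratic perturbation of its Hamiltonian, directly coupled to a linear quantum controller. It says that every solution of a certain matrix inequality yields a bound on the long run quadratic cost. We compute the cost exactly by Pythagoras' theorem and bound it by one congruence of the matrix inequality. No Lyapunov operator, commutator decomposition or operator dissipation inequality is needed. The input fields are in the vacuum state and the initial state has finite second moments, as is implicit in the original statement. The proof also gives a bound on every finite horizon, and it covers static and dynamic controllers at once.
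\end{abstract}

\section{Introduction}

A coherent controller is a quantum system that acts on a quantum plant without measuring it. For linear systems, the two may be connected through fields \cite{JNP} or through an interaction Hamiltonian \cite{ZJ}. When the plant Hamiltonian is known only approximately, one asks for a controller whose cost stays below a fixed level for all admissible errors. Xiang, Petersen and Dong gave a sufficient condition for a directly coupled controller to have this property \cite[Theorem 3]{XPD}. Our aim is to prove their theorem by a simpler argument.

The proof in \cite{XPD} follows the quantum small gain method of \cite{PUJ}. It places the quadratic perturbations in a larger class defined by a commutator decomposition, and completes a square of operators for that class. It then evaluates the generator on a quadratic Lyapunov operator, takes two Schur complements, and appeals to a dissipation lemma. The same method is used for static controllers in \cite{XPDpopov}. We know of no other published proof of the theorem. A second approach to quantum guaranteed cost problems is that of Shaiju, Petersen and James \cite{SPJ}, who treat classical controllers, Gaussian initial states and a finite horizon. They use the quantum It\^o rule to match second moments with an auxiliary classical stochastic system, and then apply a minimax control theorem.

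Here we keep the perturbation in the equation of motion, which is linear and can be solved. Applied to the initial state vector, the solution is a sum of two orthogonal vectors. This expresses the cost through a matrix integral, and one substitution in the hypothesis bounds that integral.

The ingredients have precedents. The perturbed drift matrix appears in \cite{XPDhinf}, where it is used for $H^\infty$ control. Gramian formulas for the steady state cost of a stable linear quantum system are well known; see \cite{ZJ}, \cite{VP}. Bounding a cost integral by a Lyapunov matrix is the basic idea of classical guaranteed cost control \cite{CP}, \cite{PM}, and our substitution is the easy direction of the S-procedure \cite{Boyd}. The contribution is to show that these elementary steps, carried out in full below, replace all the operator machinery of the original proof.

Sections \ref{system} and \ref{perturbation} set up the model and its perturbation. Section \ref{performance} computes the cost. Section \ref{controller} proves the theorem and compares the proof with earlier ones. Section \ref{example} contains an example, and Section \ref{conclusions} concludes.

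\section{System Description}\label{system}

The plant has $n_P$ modes and the controller has $n_K\geq0$ modes. Their position and momentum operators form a vector $x=[q^T\ p^T\ q_K^T\ p_K^T]^T$ with
\begin{equation}\label{ccr}
[x_j,x_k]=\Xi_{jk},\qquad \Xi=2i\Theta .
\end{equation}
Here $\Theta=-\Theta^T$ has two diagonal blocks of the form $\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$, one for the plant and one for the controller. We write $^*$ for the adjoint of an operator, $^\#$ for the entrywise adjoint or conjugate, and $^\dag$ for the transpose of $^\#$.

The closed loop system has parameters $(S,L,H)$, where $S$ is a unitary matrix and
\begin{equation}\label{LH}
L=Cx,\qquad H=\tfrac12x^TMx .
\end{equation}
The complex matrix $C=\diag(C_P,C_K)$ couples the plant and the controller to their fields. The real symmetric matrix $M$ is specified in Section \ref{perturbation}. By the definition of an $(S,L,H)$ model \cite{HP}, \cite{Petersen}, each component $Z$ of $x$ evolves according to
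\begin{equation}\label{model}
\begin{split}
dZ&=\mathcal G(Z)\,dt+[L^\dag,Z]\,db+db^\dag[Z,L],\\
\mathcal G(Z)&=-i[Z,H]+\tfrac12L^\dag[Z,L]+\tfrac12[L^\dag,Z]L,
\end{split}
\end{equation}
where $b$ is $S$ times the vector of input annihilation processes.

Put $\Gamma=-\Xi C^\dag$. From (\ref{ccr}) we get $[x,H]=\Xi Mx$, $[L_k^*,x_j]=\Gamma_{jk}$ and $[x_j,L_k]=\Gamma_{jk}^\#$. Thus (\ref{model}) reads
\begin{equation}\label{langevin}
\begin{split}
dx(t)&=Ax(t)\,dt+\Gamma\,db+\Gamma^\#db^\#,\\
A&=2\Theta M+\operatorname{Re}(\Gamma C),
\end{split}
\end{equation}
with $x(0)=x$.

The fields are in the vacuum state $\Omega$. We use only its defining properties: if $f$ is a deterministic square integrable row vector and $b(f)=\int_0^tf(s)\,db(s)$, then
\begin{equation}\label{vacuum}
b(f)\Omega=0,\qquad \|b(f)^*\Omega\|^2=\int_0^t|f(s)|^2ds .
\end{equation}
The joint initial state of the plant and controller is any state with $\langle x^Tx\rangle<\infty$, where $\langle\cdot\rangle$ is the expectation. It may be mixed, entangled or non-Gaussian. The finiteness condition is tacit in \cite{XPD}, and Section \ref{example} shows that the theorem fails without it. For a real symmetric matrix $D\geq0$ we have $\langle x^TDx\rangle\geq0$, because $x^TDx$ is a sum of squares $(u^Tx)^2$ with $u$ real.

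\section{Perturbation of the Hamiltonian}\label{perturbation}

As in \cite{XPD}, the Hamiltonian is a sum $H_P+H_K+H_{un}$ of nominal, controller and perturbation terms. Correspondingly,
\begin{equation}\label{M}
M=\oM_P+M_K+\oE^T\Delta\oE,\qquad M_K=\oF^TK\oF,
\end{equation}
where $\oM_P=\diag(M_P,0)$, $\oF=\diag(F,I)$ and $\oE=[E\ \ 0]$. All these matrices are real, and $M_P$ and $K$ are symmetric. The off-diagonal blocks of $K$ give the direct coupling. For a given $\gamma>0$, the unknown real matrix $\Delta$ satisfies
\begin{equation}\label{Delta}
\Delta=\Delta^T,\qquad \|\Delta\|\leq2/\gamma .
\end{equation}
This is the class $\mathcal W_2$ of \cite{XPD}. The drift matrix in (\ref{langevin}) is therefore
\begin{equation}\label{A}
A=\oA+2\Theta\bigl(M_K+\oE^T\Delta\oE\bigr),
\end{equation}
where $\oA=2\Theta\oM_P+\operatorname{Re}(\Gamma C)$.

To match the notation of \cite{XPD}, set $N=\left[\begin{smallmatrix}C\\C^\#\end{smallmatrix}\right]$ and $J=\diag(I,-I)$. Since $\Gamma^\#=\Xi C^T$ and $\Xi^\dag=\Xi$,
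\begin{equation}\label{dictionary}
\begin{split}
\oA&=-i\Xi\oM_P-\tfrac12\Xi N^\dag JN,\\
\Gamma\Gamma^\dag&=\Xi N^\dag\diag(I,0)N\Xi .
\end{split}
\end{equation}
The matrix $N^\dag JN=C^\dag C-C^TC^\#$ is block diagonal, so $\oA$ is the matrix in \cite[(66)]{XPD}.

\section{Performance Analysis}\label{performance}

Fix a real symmetric matrix $R>0$ and a weight $\rho>0$, and let $\oR=\diag(R,0)$. The cost is
\begin{equation}\label{cost}
\begin{split}
\mathcal J&=\limsup_{T\to\infty}\frac1T\int_0^T\langle W(t)\rangle\,dt,\\
W(t)&=x(t)^TQx(t),\qquad Q=\oR+\rho M_K^2 .
\end{split}
\end{equation}
The integrand can be computed exactly, whether or not $A$ is stable.

\begin{lemma}\label{exact}
Consider the system of Section \ref{system}, with vacuum fields and $\langle x^Tx\rangle<\infty$. Let $Q\geq0$ be real and symmetric, and put $Q_t=e^{A^Tt}Qe^{At}$. Then for all $t\geq0$,
\begin{equation}\label{formula}
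\langle x(t)^TQx(t)\rangle=\langle x^TQ_tx\rangle+\int_0^t\Tr(\Gamma^\dag Q_s\Gamma)\,ds .
\end{equation}
\end{lemma}

\emph{Proof:} Both sides are linear in $Q$ and respect mixtures of states. So we may take $Q=uu^T$ with $u$ real, and a pure initial state $\psi$. Solving (\ref{langevin}) gives
\begin{equation}\label{solution}
u^Tx(t)=u^Te^{At}x+b(f)+b(f)^*,
\end{equation}
where $f(s)=u^Te^{A(t-s)}\Gamma$. By (\ref{vacuum}),
\[
u^Tx(t)\,(\psi\otimes\Omega)=(u^Te^{At}x\,\psi)\otimes\Omega+\psi\otimes b(f)^*\Omega .
\]
The two vectors on the right are orthogonal, because $b(f)\Omega=0$. Their squared norms are $\langle x^TQ_tx\rangle$ and $\int_0^t|u^Te^{As}\Gamma|^2ds$. Pythagoras' theorem gives (\ref{formula}).
\hfill$\Box$

\section{Static and Dynamic Coherent Controllers}\label{controller}

\subsection{Controller Design}

We can now prove the main result.

\begin{theorem}\label{main}
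Consider the system defined by (\ref{LH}) and (\ref{M}), with vacuum fields, $\langle x^Tx\rangle<\infty$, and the cost (\ref{cost}). Suppose that real symmetric matrices $K$ and $X>0$, together with $Y=K\oF\Theta^TX$, satisfy
\begin{equation}\label{lmi}
\mathcal M=\begin{bmatrix}B&4X\Theta^T\oE^T&M_K\\4\oE\Theta X&-I&0\\M_K&0&-I/\rho\end{bmatrix}<0,
\end{equation}
where
\[
B=\oA^TX+X\oA+2\oF^TY+2Y^T\oF+\oE^T\oE/\gamma^2+\oR .
\]
Put $\lambda=\Tr(\Gamma^\dag X\Gamma)$. Then for every $\Delta$ satisfying (\ref{Delta}) and every $T>0$,
\begin{equation}\label{bound}
\int_0^T\langle W(t)\rangle\,dt\leq\langle x^TXx\rangle+\lambda T .
\end{equation}
In particular, $\mathcal J\leq\lambda$.
\end{theorem}

\emph{Proof:} Let
\[
U=\begin{bmatrix}I\\-\frac12\Delta\oE\\ \rho M_K\end{bmatrix}.
\]
Multiplying out, and using $\Theta^T=-\Theta$, $Y^T\oF=X\Theta M_K$ and (\ref{A}), we find
\begin{align*}
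U^T\mathcal MU&=B+2X\Theta\oE^T\Delta\oE+2\oE^T\Delta\oE\Theta^TX\\
&\qquad-\tfrac14\oE^T\Delta^2\oE+\rho M_K^2\\
&=A^TX+XA+Q+\oE^T\bigl(\gamma^{-2}I-\tfrac14\Delta^2\bigr)\oE .
\end{align*}
The left side is negative definite, since $U$ is injective. The last term is positive semidefinite by (\ref{Delta}). Hence
\begin{equation}\label{lyapunov}
Q<-(A^TX+XA).
\end{equation}
Multiply by $e^{A^Ts}$ on the left and $e^{As}$ on the right, and integrate. For every $t\geq0$ this gives
\begin{equation}\label{gramian}
\int_0^tQ_s\,ds\leq X-e^{A^Tt}Xe^{At}\leq X .
\end{equation}
So the second term on the right of (\ref{formula}) is at most $\lambda$, and the integral of the first over $[0,T]$ is at most $\langle x^TXx\rangle$. This proves (\ref{bound}). Dividing by $T$ and letting $T\to\infty$ gives $\mathcal J\leq\lambda$.
\hfill$\Box$

\begin{remark}
Condition (\ref{lmi}) is \cite[(74)]{XPD}, and by (\ref{dictionary}) our $\lambda$ is the constant in \cite[(76)]{XPD}. Theorem 3 of \cite{XPD} asserts that $\mathcal J\leq\lambda+\delta$ for a given $\delta\geq0$. Theorem \ref{main} proves this for all such $\delta$.

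The case $n_K=0$ is the static controller result \cite[Theorem 2]{XPD}. Taking also $K=0$ gives the analysis result \cite[Theorem 1]{XPD}, whose matrix inequality becomes the upper left $2\times2$ block part of (\ref{lmi}) after congruence by $\diag(I,iI)$.
\end{remark}

\begin{remark}\label{limit}
Under the hypotheses of Theorem \ref{main}, (\ref{lyapunov}) shows that $A$ is Hurwitz for every admissible $\Delta$. By (\ref{formula}), $\langle W(t)\rangle$ then converges, and
\[
\mathcal J=\Tr(\Gamma^\dag\Pi\Gamma),\qquad\Pi=\int_0^\infty Q_s\,ds\leq X .
\]
This is the Gramian formula for the cost; compare \cite{VP}. The guaranteed cost $\lambda$ arises from it by replacing $\Pi$ with the common upper bound $X$.
\end{remark}

\subsection{Comparison with Earlier Proofs}

The proof of \cite[Theorem 3]{XPD} rests on six lemmas. Lemmas 2, 3 and 5 there handle the perturbation as an operator, through the commutator decomposition and a completion of squares. Their work, and that of both Schur complements, is done here by the single product $U^T\mathcal MU$. Lemmas 4 and 6 there evaluate commutators and the generator on the operator $x^TXx$, with the calculation for Lemma 4 omitted. Lemma 1 there is a quoted dissipation result. These three are unnecessary here, since we never differentiate a product of operators. The only commutators we need are the three that give the equation of motion (\ref{langevin}).

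For the same reason, we need neither the It\^o product rule nor the moment equation used in \cite{SPJ}. No auxiliary classical stochastic system is introduced, and no result from robust control is invoked. The proof of Theorem \ref{main} also uses neither stability nor the existence of a steady state.

The argument depends on the perturbation being quadratic, which is a hypothesis of all three theorems of \cite{XPD}. The operator method retains its value for non-quadratic perturbations, such as those studied in \cite{PUJ}.

\section{Illustrative Example}\label{example}

Take $n_P=n_K=1$, $C_P=C_K=[2\ \ 2i]$, $M_P=0$, $E=F=R=I$ and $\gamma=\rho=1$. Choose
\[
K=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad X=cI .
\]
Then $\oA=-8I$, $\operatorname{Re}(\Gamma\Gamma^\dag)=16I$, $Q=\diag(2I,I)$ and $\lambda=64c$. Since $K$ commutes with $\Theta$, condition (\ref{lmi}) reduces to $16c^2-16c+3<0$ and $16c>1$. It therefore holds for $1/4<c<3/4$. Letting $c$ decrease to $1/4$ in Theorem \ref{main} gives $\mathcal J\leq16$ for all admissible $\Delta$.

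For a detuning $\Delta=dI$ with $|d|\leq2$, we have $A+A^T=-16I$. Thus $e^{At}$ is $e^{-8t}$ times an orthogonal matrix, and Remark \ref{limit} gives the exact value $\mathcal J=\Tr Q=6$.

The example also shows why the initial second moments must be finite. If $\langle x^Tx\rangle=\infty$, then some component of $e^{At}x$ has infinite second moment, because $e^{At}$ is invertible. By (\ref{solution}), the corresponding component of $x(t)$ differs from it by an independent field quadrature of finite variance. As $Q\geq I$, we get $\langle W(t)\rangle=\infty$ for every $t$, although (\ref{lmi}) holds.

\section{Conclusions}\label{conclusions}

For vacuum inputs and initial states with finite second moments, the guaranteed cost theorem of \cite{XPD} follows from two identities. Pythagoras' theorem expresses the cost through the matrices $Q_t$, and a congruence of the matrix inequality bounds their integral by $X$. The same steps prove the static controller and analysis theorems of \cite{XPD}, and give a cost bound on every finite horizon.

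\begin{thebibliography}{99}

\bibitem{XPD} C. Xiang, I. R. Petersen and D. Dong, ``Guaranteed cost dynamic coherent control for uncertain quantum systems,'' arXiv:1508.02485, 2015.

\bibitem{JNP} M. R. James, H. I. Nurdin and I. R. Petersen, ``$H^\infty$ control of linear quantum stochastic systems,'' \emph{IEEE Transactions on Automatic Control}, vol. 53, no. 8, pp. 1787--1803, 2008.

\bibitem{ZJ} G. Zhang and M. R. James, ``Direct and indirect couplings in coherent feedback control of linear quantum systems,'' arXiv:1010.4369, 2010.

\bibitem{PUJ} I. R. Petersen, V. Ugrinovskii and M. R. James, ``Robust stability of uncertain quantum systems,'' arXiv:1203.2676, 2012.

\bibitem{XPDpopov} C. Xiang, I. R. Petersen and D. Dong, ``Performance analysis and coherent guaranteed cost control for uncertain quantum systems using small gain and Popov methods,'' arXiv:1508.06377, 2015.

\bibitem{SPJ} A. J. Shaiju, I. R. Petersen and M. R. James, ``Guaranteed cost LQG control of uncertain linear quantum stochastic systems,'' arXiv:0807.4619, 2008.

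\bibitem{XPDhinf} C. Xiang, I. R. Petersen and D. Dong, ``Coherent robust $H^\infty$ control of uncertain linear quantum stochastic systems,'' arXiv:1509.02648, 2015.

\bibitem{VP} I. G. Vladimirov and I. R. Petersen, ``A homotopy approach to coherent quantum LQG control synthesis using discounted performance criteria,'' arXiv:2002.02443, 2020.

\bibitem{CP} S. S. L. Chang and T. K. C. Peng, ``Adaptive guaranteed cost control of systems with uncertain parameters,'' \emph{IEEE Transactions on Automatic Control}, vol. 17, no. 4, pp. 474--483, 1972.

\bibitem{PM} I. R. Petersen and D. C. McFarlane, ``Optimal guaranteed cost control and filtering for uncertain linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol. 39, no. 9, pp. 1971--1977, 1994.

\bibitem{Boyd} S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. Philadelphia: SIAM, 1994.

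\bibitem{HP} R. L. Hudson and K. R. Parthasarathy, ``Quantum Ito's formula and stochastic evolutions,'' \emph{Communications in Mathematical Physics}, vol. 93, pp. 301--323, 1984.

\bibitem{Petersen} I. R. Petersen, ``Quantum linear systems theory,'' arXiv:1603.04950, 2016.

\end{thebibliography}

\end{document}
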